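# Admissibility of associated-kernel density estimators among linear estimators: symmetry, recurrence and Stein's phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a kernel density estimator, with sample size $n\ge2$ and bandwidth fixed, can be beaten by another linear estimator in mean integrated squared error (MISE) over all square integrable densities. Consider a bounded, continuous, symmetric associated kernel that is positive on the diagonal and satisfies a locality condition. We prove that it is admissible among linear estimators if and only if a geometric mixture of its iterates is completely positive and the jump process driven by its pointwise *square* is recurrent. For positive kernels on supports of finite measure, symmetry is also necessary.

An exact Stein phenomenon follows: the Gaussian kernel estimator on $\mathbb R^d$ is admissible among linear estimators if and only if $d\le2$. For $d\ge3$, it is strictly beaten at every square integrable density by a nonnegative associated kernel that needs no normalization. If signed kernels are allowed, a dominating estimator can remove all of the leading bias at every density in $H^2$, but none of the leading variance. At the optimal bandwidth, the best limiting MISE ratio is then $4/(d+4)$.

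*MSC2020 subject classifications:* Primary 62G07, 62C15; secondary 60J46.

*Keywords and phrases:* Asymmetric kernel, linear admissibility, normalizing constant, recurrence, Stein effect.

## 1. Introduction

A classical kernel has the same shape at every target point. Associated kernels let the shape vary with the target, usually to fit a support with edges. Examples are the beta and gamma kernels of Chen [5, 6], the lognormal kernel of Jin and Kawczak [13], and the multivariate kernels of Kokonendji and Somé [15].

**Definition 1.1.** *An associated kernel on $\mathbb T\subseteq\mathbb R^d$ is a family of probability densities $K_{x,h}$ on $\mathbb T$, indexed by $x\in\mathbb T$ and $h>0$, whose mean tends to $x$ and whose covariance tends to $0$ as $h\to0$.*

Write $K(x,y)=K_{x,h}(y)$, and let $X_1,\dots,X_n$ be independent with density $f$. The unnormalized estimator, its mass and the normalized estimator are
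$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad C_n=\int_{\mathbb T}\widetilde f_n,\qquad \widehat f_n=\frac{\widetilde f_n}{C_n}.$$

Esstafa, Kokonendji and Ngô [10] study these estimators under general assumptions on the kernel. For compact supports, their Proposition 3.7 bounds the MISE of $\widehat f_n$ by that of $\widetilde f_n$ plus an arbitrary $\varepsilon>0$, once $n$ is large. Such a bound cannot rank two consistent estimators, but it suggests an exact question: when is one kernel better than another *for every density*, at the given sample size?

Let $\mathcal F$ be the set of square integrable densities on $\mathbb T$. By a *kernel* we mean any measurable function $L:\mathbb T^2\to\mathbb R$. Its risk is
$$R_n(L,f)=\mathbb E\int_{\mathbb T}\Big\{\frac1n\sum_{i=1}^nL(x,X_i)-f(x)\Big\}^2dx .$$

**Definition 1.2.** *Fix $n$. A kernel $L$ dominates $K$ if $R_n(L,f)\le R_n(K,f)$ for all $f\in\mathcal F$, with strict inequality for some $f$. The kernel $K$ is admissible if no kernel dominates it.*

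Admissibility is thus always meant within the linear class. Nonlinear competitors and data-driven bandwidths are not considered.

The closest earlier work is that of Cline [7]. He compares convolution kernels with one another, over all sample sizes at once, and gives a criterion in terms of their Fourier transforms. Optimal linear estimators for a given prior or density go back to Whittle [20] and Watson and Leadbetter [19]. In parametric problems, Brown [2] explained Stein's phenomenon [18] by recurrence; see also Johnstone [14] and Eaton [9]. Admissible linear estimators of normal and Poisson means are described in [8] and [3], and parametric predictive densities are treated in [4, 16]. Muandet et al. [17] study shrinkage for a different target, the kernel mean. To our knowledge, no finite-sample recurrence criterion has been given for kernel density estimation.

We obtain such a criterion for symmetric kernels under Assumptions $(A_1)$ and $(A_2)$ below (Theorem 3.3). For positive kernels on a support of finite measure, it becomes a complete characterization, and admissibility forces $C_n=1$. On $\mathbb R^d$ with $d\ge3$, every bounded classical kernel is inadmissible, whereas the Gaussian kernel is admissible for $d\le2$. The improvement on the Gaussian kernel can be made by a genuine associated kernel, although the support has no edge.

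Section 2 gives the assumptions and Section 3 the main results. Section 4 applies them to common univariate kernels. The longer proofs are in Section 5.

## 2. Assumptions and settings

The set $\mathbb T$ is open and connected. We fix $n\ge2$ and put
$$t=1/n,\qquad s=1-t.$$
The norm and inner product of $\mathbb L^2(\mathbb T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a kernel $L$, set
$$L_y=L(\cdot,y),\qquad Lf=\int L_yf(y)\,dy,\qquad \|L\|_f^2=\int\|L_y\|^2f(y)\,dy.$$
A kernel and its operator share one letter, and $L^j$ is an operator power. The letters $c$ and $C$ denote positive constants that may change.

The risk is finite exactly when $\|L\|_f<\infty$. In that case $\|Lf\|\le\|L\|_f$ by Jensen's inequality, and the bias–variance decomposition gives
$$
\begin{aligned}
R_n(L,f)&=s\|Lf\|^2-2\langle Lf,f\rangle+\|f\|^2+t\|L\|_f^2\\
&=s^{-1}\|f-sLf\|^2+t\|L\|_f^2-(t/s)\|f\|^2 .
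\end{aligned}\tag{2.1}
$$
With $A=I-sK$, it follows that
$$R_n(K+D,f)-R_n(K,f)=-2\langle Af,Df\rangle+2t\int\langle K_y,D_y\rangle f(y)\,dy+Q,\tag{2.2}$$
where $Q=s\|Df\|^2+t\|D\|_f^2$ lies between $t\|D\|_f^2$ and $\|D\|_f^2$.

Our first assumption concerns a single, fixed bandwidth.

**$(A_1)$** *$K$ is continuous, $0\le K\le M<\infty$, and $K(y,y)>0$ for all $y$. Moreover, $\int K(x,y)\,dy=1$ for all $x$, and $\sup_y\int K(x,y)\,dx<\infty$.*

Then $\sup_y\|K_y\|<\infty$, and $K$ is a bounded operator by Schur's test.

We call $K$ *symmetric* if $K(x,y)=K(y,x)$. In that case $C_n=1$ and $tI\le A\le 2I$, and we define
$$S=t\sum_{j\ge1}s^{j-1}K^j=tA^{-1}K.\tag{2.3}$$
The kernel $S$ is symmetric and bounded by $M$, and its marginal integrals equal $1$. In particular $\|S_y\|^2\le M$. For any symmetric kernel $L$, put
$$\mathcal E_L(g)=\iint L(x,y)^2\{g(x)-g(y)\}^2dx\,dy .$$

**Definition 2.1.** *Let $K$ be symmetric.*

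1. *$S$ is completely positive if $\iint eS\ge0$ for every copositive $e\in C_c(\mathbb T^2)$. Here $e$ is copositive if $\iint e(x,y)f(x)f(y)\,dx\,dy\ge0$ for all bounded $f\ge0$.*
2. *$K$ is square-recurrent if there are $g_j\in C_c(\mathbb T)$ with $0\le g_j\le1$, $g_j\to1$ a.e. and $\mathcal E_K(g_j)\to0$.*

The second property is the usual criterion for recurrence of the process that jumps from $x$ to $dy$ at rate $K(x,y)^2dy$; see [11, Section 1.6]. We use only the definition. The locality condition is as follows.

**$(A_2)$** *Either $|\mathbb T|<\infty$, or $\|g-Kg\|^2\le C\,\mathcal E_K(g)$ for all $g\in C_c(\mathbb T)$.*

**Remark 2.2.** The identity $sKS+tK=S$ is Whittle's equation [20] for the best linear estimator under a prior with constant mean and second moment proportional to $S$. Complete positivity is therefore a generalized Bayes condition. It holds for every $n$ when $K$ has the *Gram form*
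$$K(x,y)=\int G(x,z)G(y,z)\,\lambda(dz),\qquad G\ge0,$$
for a $\sigma$-finite measure $\lambda$. Indeed, $K^{2i}=K^iK^i$ and $K^{2i+1}=(K^iG)(K^iG)^*$ have the same form, and Fubini's theorem applies.

**Example 2.3.** Let $\mathbb T=\mathbb R^d$ and $K(x,y)=h^{-d}\kappa((x-y)/h)$, where $\kappa$ is a bounded even density. The function $\xi\mapsto\int\kappa(u)^2(1-\cos\xi\cdot u)\,du$ is at least $c|\xi|^2$ near $0$. It is continuous and positive elsewhere, and tends to $\|\kappa\|^2$ at infinity. By Plancherel's theorem,
$$\mathcal E_K(g)\ge c\int\min(|\xi|^2,1)\,|\widehat g(\xi)|^2d\xi .\tag{2.4}$$
If $\kappa$ has a finite first moment, then $|1-\widehat\kappa(\xi)|\le C\min(|\xi|,1)$, so $(A_2)$ holds.

## 3. Main results

### 3.1. Admissibility and symmetry

By (2.1), multiplying $A$ on the left by an orthogonal operator changes only the term $t\|K\|_f^2$. Rotating the bias in this way is the idea behind Cohen's symmetry condition for normal means [8]. Here the gain has to be controlled separately at each $y$.

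**Lemma 3.1.** *Assume $(A_1)$. Let $\Omega(x,y)=-\Omega(y,x)$ define a bounded operator, with $\sup_y\|\Omega_y\|<\infty$. There is a kernel $L$ with $I-sL=e^{\Omega}A$ and*
$$\|L_y\|^2\le\|K_y\|^2-s^{-1}\gamma_\Omega(y),\qquad \gamma_\Omega(y):=2\langle K_y,\Omega_y\rangle-\|\Omega_y\|\,\|\Omega K_y\|-2\|\Omega_y\|^2 .$$
*Consequently, $R_n(L,f)\le R_n(K,f)-(t/s)\int\gamma_\Omega f$ for all $f\in\mathcal F$.*

*Proof.* Put $U=e^\Omega$, $V=\int_0^1e^{\tau\Omega}d\tau$ and $L_y=UK_y-s^{-1}V\Omega_y$. Since $V\Omega=U-I$, we have $I-sL=UA$. The operator $U$ is orthogonal and $U^{-1}V=V^*$, so
$$\|L_y\|^2=\|K_y\|^2-2s^{-1}\langle VK_y,\Omega_y\rangle+s^{-2}\|V^*\Omega_y\|^2 .$$
Now $V$ is a contraction, $\|VK_y-K_y\|\le\frac12\|\Omega K_y\|$, and $s^{-1}\le2$. This gives the first bound, and (2.1) gives the second. ∎

**Theorem 3.2.** *Let $K$ satisfy $(A_1)$ and be admissible.*

1. *For all $x,y,z\in\mathbb T$,*
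$$K(x,y)K(y,z)K(z,x)=K(y,x)K(z,y)K(x,z).\tag{3.1}$$
2. *If $|\mathbb T|<\infty$ and $K>0$, then $K$ is symmetric. In particular $C_n=1$.*

*Proof.* 1. Suppose that (3.1) fails at $x_1,x_2,x_3$. These points are then distinct. With indices modulo $3$, the linear system
$$c_jK(x_{j+1},x_j)-c_{j-1}K(x_{j-1},x_j)=1,\qquad j=1,2,3,$$
has nonzero determinant, hence a real solution. Take small disjoint balls $B_j$ of equal radius around the $x_j$. Let $\Omega$ equal $c_j$ on $B_{j+1}\times B_j$, $-c_j$ on $B_j\times B_{j+1}$, and $0$ elsewhere.

By continuity, $\langle K_y,\Omega_y\rangle\ge|B_1|/2$ on the union of the balls. Outside that union, $\Omega_y=0$. For small $\varepsilon>0$, the function $\gamma_{\varepsilon\Omega}$ is thus positive on the balls and zero elsewhere. By Lemma 3.1, $K$ is dominated.

2. Put $w(y)=\int K(x,y)\,dx$. The kernel $K(x,y)+\{1-w(y)\}/|\mathbb T|$ gives the estimator $\widetilde f_n+(1-C_n)/|\mathbb T|$, an additive correction in the spirit of [12]. Its integrated squared error is smaller by $(1-C_n)^2/|\mathbb T|$. Admissibility therefore gives $w=1$ a.e.

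Fix $x_0$, and set $m(y)=K(y,x_0)/K(x_0,y)$ and $\chi=\arctan m$. By (3.1), $K(x,y)/K(y,x)=m(x)/m(y)$. Since both marginal integrals of $K$ equal $1$,
$$\iint\{K(x,y)-K(y,x)\}\{\chi(x)-\chi(y)\}\,dx\,dy=0 .$$
The integrand is continuous and nonnegative, and it is positive wherever $K(x,y)\neq K(y,x)$. Hence $K$ is symmetric. ∎

### 3.2. The recurrence criterion

The next theorem is our central result. It is proved in Section 5.

**Theorem 3.3.** *Let $K$ be symmetric and satisfy $(A_1)$. If $K$ is admissible, then $S$ is completely positive and $K$ is square-recurrent. Under $(A_2)$, these two conditions are also sufficient.*

**Corollary 3.4.** *Let $|\mathbb T|<\infty$, and let $K>0$ satisfy $(A_1)$. Then $K$ is admissible if and only if it is symmetric and $S$ is completely positive.*

*Proof.* For symmetric $K$, we have $\mathcal E_K(g)=\mathcal E_K(1-g)\le4M\|1-g\|^2$, so square-recurrence is automatic. Apply Theorems 3.2 and 3.3. ∎

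### 3.3. Stein's phenomenon

In this subsection, $\mathbb T=\mathbb R^d$ and $K(x,y)=h^{-d}\kappa((x-y)/h)$.

**Theorem 3.5.** *Let $n\ge2$ and $h>0$.*

1. *If $d\ge3$, then $K$ is inadmissible for every bounded density $\kappa$.*
2. *Let $d\le2$ and $\kappa(u)=\int\kappa_0(u+z)\kappa_0(z)\,dz$, where $\kappa_0$ is a square integrable density with finite second moment. Then $K$ is admissible.*

*In particular, the Gaussian kernel is admissible if and only if $d\le2$.*

*Proof.* 1. If $\kappa$ is not a.e. even, replace it by its even part. This replaces $\widehat\kappa$ by its real part. It does not increase $\|Af\|$ and strictly decreases $\|K\|_f$, so $K$ is dominated by (2.1).

Now let $\kappa$ be even, and fix a smooth compactly supported density $f_0$. Since $|\xi|^{-2}$ is locally integrable for $d\ge3$, (2.4) and the Cauchy–Schwarz inequality give $\langle g,f_0\rangle^2\le C\mathcal E_K(g)$. Thus $K$ is not square-recurrent. Steps 1 and 2 of the proof of Theorem 3.3 show that $K$ is inadmissible; they use neither continuity nor positivity on the diagonal.

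2. The kernel is symmetric, has Gram form, and satisfies $(A_1)$ and $(A_2)$. As $\kappa$ is bounded with finite second moment, $\mathcal E_K(g)\le C\|\nabla g\|^2$. For $d\le2$, the functions $g_j(x)=(1-j^{-1}\log^+|x|)_+$ satisfy $\|\nabla g_j\|\to0$. Theorem 3.3 applies. ∎

From here to the end of the section, $\kappa$ is the standard Gaussian density. The next two theorems are proved in Section 5. The first shows that the improvement requires neither negative values nor a normalizing step.

**Theorem 3.6.** *Let $d\ge3$ and $n\ge2$. There is a kernel $D$, depending only on $d$ and $n$, with the following property. For every $h>0$, the kernel*
$$L(x,y)=K(x,y)+h^{-d}D(x/h,y/h)$$
*satisfies $\frac12K\le L\le\frac32K$ and $\int L(x,y)\,dy=\int L(x,y)\,dx=1$, and*
$$R_n(L,f)<R_n(K,f)\qquad\text{for every } f\in\mathcal F .$$
*Thus $L$ is an associated kernel with $C_n=1$.*

The gain guaranteed by that construction is small. With signed kernels it is of first order, and its best value can be found exactly. Let $H^2$ denote the usual Sobolev space.

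**Theorem 3.7.** *Let $d\ge3$. Let $h_n\in(0,1]$ satisfy $nh_n^d\to\infty$ and $\sup_nnh_n^{d+4}<\infty$, and let $K^{(n)}$ be the Gaussian kernel with bandwidth $h_n$.*

1. *There are real kernels $L^{(n)}$ and $c_d>0$ such that, for all $n\ge2$ and $f\in\mathcal F$,*
$$R_n(L^{(n)},f)\le R_n(K^{(n)},f)-\frac{c_d}{nh_n^{d-2}}\,\mathbb E\frac1{1+|X_1|^2},\tag{3.2}$$
*and such that $nh_n^dR_n(L^{(n)},f)\to\|\kappa\|^2$ for every $f\in\mathcal F\cap H^2$.*
2. *Any kernels with $R_n(L^{(n)},\cdot)\le R_n(K^{(n)},\cdot)$ on $\mathcal F$ for all $n\ge 2$ satisfy*
$$\liminf_n nh_n^dR_n(L^{(n)},f)\ge\|\kappa\|^2\qquad\text{for every }f\in\mathcal F.$$

For $f\in\mathcal F\cap H^2$, the classical expansion reads
$$nh_n^dR_n(K^{(n)},f)=\|\kappa\|^2+\tfrac14nh_n^{d+4}\|\Delta f\|^2+o(1).$$
At the asymptotically optimal bandwidth for $f$, the second term is $d/4$ times the first. Consider all linear estimators that are never worse than the Gaussian one. By Theorems 3.5 and 3.7, their smallest limiting risk ratio at $f$ is
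$$1\quad\text{if } d\le2,\qquad\qquad \frac4{d+4}\quad\text{if } d\ge3 .$$
Higher-order kernels also remove the leading bias. The point of Theorem 3.7 is that this can be done with no loss at any $f\in\mathcal F$ and any $n\ge2$.

## 4. Application to univariate kernels

**Beta and gamma kernels.** Chen's kernels are proportional, as densities in $y$, to $y^{x/h}(1-y)^{(1-x)/h}$ on $(0,1)$ and to $y^{x/h}e^{-y/h}$ on $(0,\infty)$. The first clearly satisfies $(A_1)$. So does the second: the function $u\mapsto\lambda^ue^{-\lambda}/\Gamma(u+1)$ is unimodal on $[0,\infty)$, is at most $1$, and sums to $1$ over the integers $u\ge0$. Its integral is therefore at most $2$.

In both cases, $\log K(x,y)$ equals $x\theta(y)/h$ plus functions of one variable, with $\theta(y)=\log\{y/(1-y)\}$ or $\theta(y)=\log y$. Identity (3.1) would make any three points on the graph of $\theta$ collinear. Hence both kernels are inadmissible for all $n\ge2$ and $h>0$.

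In contrast, consider the Bernstein–Durrmeyer kernel
$$K(x,y)=(m+1)\sum_{k=0}^m\binom mk^2(xy)^k\{(1-x)(1-y)\}^{m-k},$$
a mixture of beta densities. It has Gram form, so it is admissible for all $m$ and $n\ge2$ by Corollary 3.4.

**The three examples of [10].** The Gumbel kernel is a convolution kernel that is not even. It is inadmissible by the symmetrization used for Theorem 3.5, which works in every dimension.

The Weibull ($h<1$) and lognormal kernels have the form
$$K(x,y)=(xy)^{-1/2}k(\log(y/x)),\qquad k\in\mathbb L^1\cap\mathbb L^2 .\tag{4.1}$$
Their $C_n$ is deterministic, so the normalized estimators have this form too. The isometry $f\mapsto e^{u/2}f(e^u)$ turns $K$ into a convolution, and $\|K_y\|^2=\|k\|^2/y$. Symmetrization therefore gives a dominating kernel unless $k$ is even. For the Weibull kernel, $k(u)\propto\exp(u/h-u/2-e^{u/h})$ is not even. Both Weibull estimators are thus inadmissible.

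**Proposition 4.1.** *Let $K_{x,h}$ be the lognormal density with parameters $\log x+\alpha h^2$ and $h^2$, so that $C_n=e^{(1/2-\alpha)h^2}$. For all $n\ge2$ and $h>0$, each of $\widetilde f_n$ and $\widehat f_n$ is admissible if and only if $\alpha=1/2$, that is, if and only if $C_n=1$.*

The kernels of [13] and [10] correspond to $\alpha=0$ and $\alpha=1$. Dividing by $C_n$ makes neither of them admissible.

## 5. Proofs of Theorems 3.3, 3.6 and 3.7 and of Proposition 4.1

### Proof of Theorem 3.3

*Step 1: reduction to $S$.* Define
$$\ell(E,f)=2\int\langle S_y,E_y\rangle f(y)\,dy-2\langle Ef,f\rangle .$$
If $E_y=AD_y$, then (2.2), (2.3) and $tI\le A\le2I$ give
$$\ell(E,f)+\tfrac t4\|E\|_f^2\le R_n(K+D,f)-R_n(K,f)\le\ell(E,f)+n^2\|E\|_f^2 .$$
It follows that $K$ is inadmissible if and only if some kernel $E$, not a.e. zero, satisfies
$$\|E\|_f<\infty\quad\text{and}\quad\ell(E,f)+\|E\|_f^2\le0\qquad\text{for all }f\in\mathcal F.\tag{5.1}$$
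Indeed, if $K+D$ dominates $K$, take $E=(t/4)AD$. Conversely, given $E$, take $D=(2n^2)^{-1}A^{-1}E$.

Next, regard a bounded function $g$ as a multiplication operator. Then $\mathcal E_L(g)^{1/2}$ is the Hilbert–Schmidt norm of $gL-Lg$. Since $S=(t/s)(A^{-1}-I)$,
$$gS-Sg=tA^{-1}(gK-Kg)A^{-1},\qquad I-S=A^{-1}(I-K).$$
For $g\in C_c(\mathbb T)$, we obtain
$$(t/4)^2\mathcal E_K(g)\le\mathcal E_S(g)\le n^2\mathcal E_K(g),\qquad\|g-Sg\|\le n\|g-Kg\| .\tag{5.2}$$

*Step 2: square-recurrence is necessary.* Put
$$\mathcal Gu(y)=\int S(x,y)^2\{u(y)-u(x)\}\,dx,$$
and fix a bounded integrable function $\pi>0$. For $\lambda>0$, iterate the monotone map
$$u\longmapsto\frac{\pi(y)+\int S(x,y)^2u(x)\,dx}{\lambda+\pi(y)+\|S_y\|^2},$$
starting from $0$. The iterates are integrable, take values in $[0,1]$, and increase. Multiply the recursion by its denominator and integrate. Symmetry of $S$ and monotonicity then show that every iterate has integral at most $\lambda^{-1}\int\pi$.

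The limit $u_\lambda$ is therefore integrable, and it solves $\mathcal Gu_\lambda+\lambda u_\lambda=\pi(1-u_\lambda)$. As $\lambda\downarrow0$, it increases to a function $u$ with
$$0<u\le1,\qquad\mathcal Gu=\pi(1-u).$$

Suppose first that $u=1$ a.e. Then
$$\mathcal E_S(u_\lambda)=2\langle u_\lambda,\mathcal Gu_\lambda\rangle\le2\int\pi(1-u_\lambda)\longrightarrow0 .$$
Since $\mathcal E_S(v)\le4M\|v\|^2$, we may approximate $u_\lambda$ in $\mathbb L^2$ by $[0,1]$-valued functions in $C_c(\mathbb T)$. After passing to a subsequence, (5.2) shows that $K$ is square-recurrent.

Hence, if $K$ is not square-recurrent, $\mathcal Gu$ is nonnegative and not a.e. zero. Set
$$E(x,y)=S(x,y)\,\frac{u(x)-u(y)}{u(x)+u(y)} .$$
This kernel is antisymmetric and $|E|\le S$, so $\langle Ef,f\rangle=0$. Moreover,
$$\|S_y+E_y\|^2=\int S(x,y)^2\frac{4u(x)^2}{\{u(x)+u(y)\}^2}\,dx\le\int S(x,y)^2\frac{u(x)}{u(y)}\,dx=\|S_y\|^2-\frac{\mathcal Gu(y)}{u(y)} .$$
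Thus $\ell(E,f)+\|E\|_f^2\le-\int f\,\mathcal Gu/u$. This is nonpositive for all $f$ and negative for some $f$. By Step 1, $K$ is inadmissible.

*Step 3: complete positivity is necessary.* Every point has a neighborhood $W$ with $K>0$ on $W^2$. Since $\mathbb T$ is connected, for any $x,y$ some iterate $K^j(x,y)$ is positive. So $S$ is positive, and it is lower semicontinuous by Fatou's lemma. It is therefore bounded away from zero on compact sets.

Suppose that $e\in C_c(\mathbb T^2)$ is copositive and $\iint eS<0$. Choose a compact set $B\subset\mathbb T$ such that $e$ is supported in $B^2$. The bounded function $\psi(y)=\langle S_y,e_y\rangle$ has a mean $\bar\psi<0$ over $B$. Define the bounded antisymmetric kernel
$$\Omega(x,y)=\mathbf 1_{B^2}(x,y)\,\frac{\psi(y)-\psi(x)}{|B|\,S(x,y)} .$$
For $y\in B$, we have $\langle S_y,\Omega_y\rangle=\psi(y)-\bar\psi$. Hence $E=\varepsilon(e-\Omega)$ satisfies
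$$\ell(E,f)+\|E\|_f^2\le(2\varepsilon\bar\psi+C\varepsilon^2)\int_Bf .$$
For small $\varepsilon>0$, Step 1 shows that $K$ is inadmissible.

*Step 4: sufficiency.* We use a form of Blyth's method [1]. Let $E$ satisfy (5.1). We must show that $E=0$ a.e.

Put $v(y)=2\langle S_y,E_y\rangle+\|E_y\|^2$, and take $g\in C_c(\mathbb T)$ with $0\le g\le1$. Applying (5.1) to the densities proportional to $fg$, with $f\ge0$ bounded, shows that
$$e(x,y)=g(x)g(y)\{2E(x,y)-v(y)\}$$
is copositive. This function is integrable and compactly supported. Mollifying both variables with the same nonnegative mollifier preserves copositivity and converges in $\mathbb L^1$. Complete positivity therefore gives $\iint eS\ge0$.

Rearranging and using the Cauchy–Schwarz inequality,
$$
\begin{aligned}
J(g)&:=\int g(y)\,Sg(y)\,\|E_y\|^2dy\\
&\le2\iint g(y)E(x,y)S(x,y)\{g(x)-Sg(y)\}\,dx\,dy\\
&\le2r(g)\Big(\int g(y)^2\|E_y\|^2dy\Big)^{1/2},
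\end{aligned}\tag{5.3}
$$
where
$$r(g)^2=2\mathcal E_S(g)+2\int\|S_y\|^2\{g(y)-Sg(y)\}^2dy .$$

We next bound the last factor in (5.3). From (5.1), $\|E\|_f^2\le2\|E\|_f(\|f\|+\sqrt M)$, so $\|E\|_f^2\le8(\|f\|^2+M)$. Let $\mu=(g-Sg)^2$, which is at most $1$. Unless $\mu=0$ a.e., apply the bound to $f=\mu/\int\mu$. In either case,
$$\int\mu(y)\|E_y\|^2dy\le8+8M\|g-Sg\|^2 .$$
Since $g^2\le2g\,Sg+\mu$, (5.3) yields
$$J(g)\le2r(g)\big\{2J(g)+8+8M\|g-Sg\|^2\big\}^{1/2}.\tag{5.4}$$

Take $g_j$ as in Definition 2.1. By $(A_2)$, $\|g_j-Kg_j\|\to0$; when $|\mathbb T|<\infty$, this follows from $\|g_j-Kg_j\|\le2\|1-g_j\|$. By (5.2), both $\|g_j-Sg_j\|$ and $r(g_j)$ tend to $0$. Each $J(g_j)$ is finite, so (5.4) forces $J(g_j)\to0$. Finally, $g_j\,Sg_j\to1$ a.e., and Fatou's lemma gives $E=0$ a.e. ∎

### An explicit rotation

Theorems 3.6 and 3.7 use the same antisymmetric kernel. Here $K$ is the Gaussian kernel with $h=1$. For $a\ge1$, put
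$$\rho(x)=(a^2+|x|^2)^{-1},\qquad\phi(x)=\log(a^2+|x|^2).$$
Direct calculation gives, with $C$ independent of $a$,
$$\rho(y+u)\le(1+|u|)^2\rho(y),\qquad|\nabla^j\phi|\le C\rho^{j/2}\ \ (j=1,2,3),\qquad\Delta\phi\ge2(d-2)\rho .\tag{5.5}$$

**Lemma 5.1.** *Let $d\ge3$. There are $a\ge1$, $c_0>0$ and bounded, radial, compactly supported functions $p,q$ of integral zero such that*
$$\Omega(x,y)=\int\{p(x-z)q(z-y)-q(x-z)p(z-y)\}\,\phi(z)\,dz$$
*has the following properties. It is antisymmetric, its marginal integrals vanish, and it is supported where $|x-y|\le C$. Moreover,*
$$|\Omega(x,y)|\le C\rho(y)^{1/2},\qquad\langle K_y,\Omega_y\rangle\ge c_0\rho(y),$$
*and $\|\Omega_y\|+\|\Omega v\|\le C\rho(y)^{1/2}$ whenever $|v|\le K_y$.*

*Proof.* Let $\omega_0,\dots,\omega_3$ be the uniform densities on the sets where $|u|$ lies in $[0,1]$, $[1,2]$, $[k,k+1]$ and $[2k,2k+1]$. Put $p=\omega_0-\omega_2$, $q=\omega_1-\omega_3$ and
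$$b=\iint\kappa(u-v)\,q(u)\,p(v)\,(|u|^2-|v|^2)\,du\,dv .$$
The pair $(\omega_1,\omega_0)$ contributes a fixed positive amount. The other three contributions tend to $0$ as $k\to\infty$. Fix $k$ such that $b>0$.

Antisymmetry, the marginal integrals and the support follow from the definition of $\Omega$. Since $p*q=q*p$, we may replace $\phi(z)$ by $\phi(z)-\phi(y)$ in that definition. Then (5.5) gives $|\Omega(x,y)|\le C\rho(y)^{1/2}$. Young's inequality gives $\|\Omega v\|\le C\|\rho^{1/2}v\|$, and the norm bounds follow from (5.5).

Finally,
$$\langle K_y,\Omega_y\rangle=\int\zeta(u)\phi(y+u)\,du,\qquad\zeta=q\,(\kappa*p)-p\,(\kappa*q).$$
The function $\zeta$ is radial and compactly supported, with $\int\zeta=0$ and $\int|u|^2\zeta=b$. Taylor's formula and (5.5) give
$$\langle K_y,\Omega_y\rangle\ge\frac b{2d}\Delta\phi(y)-C\rho(y)^{3/2}\ge\Big\{\frac{b(d-2)}d-\frac Ca\Big\}\rho(y).$$
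It remains to take $a$ large. ∎

### Proof of Theorem 3.6

By scaling, we may take $h=1$. Let $N$ be convolution with the Gaussian tail $\nu=\kappa\mathbf 1_{\{|u|>r\}}$, and set
$$D=-\varepsilon\,\Omega\{I-s(K-N)\}=-\varepsilon\,\Omega(A+sN).$$
By Lemma 5.1, the marginal integrals of $D$ vanish, and $D$ is supported where $|x-y|\le r+C$. Also $|D|\le C\varepsilon$ and $\|D_y\|^2\le C\varepsilon^2\rho(y)$, with $C$ independent of $r$.

For $F\in\{I,K\}$, the operator $F\Omega N$ has kernel $H_F(x,y)=\int\sigma_{x,y}(z)\phi(z)\,dz$, where
$$\sigma_{x,y}(z)=(Fp)(x-z)\,(\nu*q)(z-y)-(Fq)(x-z)\,(\nu*p)(z-y).$$
Convolutions commute, so $\int\sigma_{x,y}=0$. All the factors are even, so $\sigma_{y,x}(z)=\sigma_{x,y}(x+y-z)$. Hence $\sigma_{x,y}+\sigma_{y,x}$ integrates every affine function to zero.

In $H_F(x,y)+H_F(y,x)$, we may therefore replace $\phi$ by its first-order Taylor remainder at $y$. By (5.5), this remainder is at most $C\rho(y)(1+|z-y|)^4$ in absolute value. In each of the four products, bound the factor depending on $x-z$ by its supremum, and integrate the other against $(1+|z-y|)^4$. One of the two factors contains $\nu$. We obtain, for all $x,y$,
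$$|H_F(x,y)+H_F(y,x)|\le\eta_r\,\rho(y),\qquad\eta_r\to0\ \text{ as }r\to\infty .\tag{5.6}$$

Antisymmetry of $\Omega$ gives
$$-\langle Af,Df\rangle=\varepsilon s\langle f,(H_I-sH_K)f\rangle,\qquad\langle K_y,D_y\rangle=-\varepsilon\langle K_y,\Omega_y\rangle-\varepsilon sH_K(y,y).$$
Insert these identities in (2.2), and use (5.6) and $\int f=1$. Then
$$R_n(K+D,f)-R_n(K,f)\le\varepsilon\,(3\eta_r-2tc_0+C\varepsilon)\int\rho f .$$
Choose $r$ with $3\eta_r\le tc_0$. Then choose $\varepsilon$ so small that $C\varepsilon<tc_0$ and $|D|\le K/2$. This is possible because $K$ is bounded away from zero on the support of $D$.

After rescaling, $L\le\frac32K$ gives $\int|y-x|^2L(x,y)\,dy\le\frac32dh^2$. Thus $L$ satisfies Definition 1.1. ∎

### Proof of Theorem 3.7

We write $h$, $K$ and $L$ without the index $n$. The assumptions imply $h\to0$ and $t/h^2\to0$.

*Construction.* With $\Omega$ from Lemma 5.1, apply Lemma 3.1 to $\varepsilon h^{-d}\Omega(x/h,y/h)$. For a small $\varepsilon$ depending only on $d$, the corresponding function $\gamma$ is at least $\varepsilon c_0h^{-d}\rho(y/h)$. We obtain an orthogonal operator $U$ and a kernel $L^0$ with $I-sL^0=UA$ and
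$$\|L^0_y\|^2\le\|K_y\|^2-\frac{2c_d\,h^{2-d}}{1+|y|^2},\qquad\|K_y\|^2=h^{-d}\|\kappa\|^2 .$$
We now spend half of this gain on the bias.

Let $(e_i)$ be an orthonormal basis of $\mathbb L^2$ consisting of smooth compactly supported functions. Let $\Phi_m$ be the orthogonal projection onto the span of the first $m$, with $\Phi_0=0$. Define
$$L_y=L^0_y+s^{-1}\sum_{i\le m}(Ae_i)(y)\,Ue_i,\qquad\text{so that}\qquad I-sL=U(I-\Phi_m)A .$$
Since $Ae_i=e_i-Ke_i+tKe_i$ and $t=O(h^2)$, Taylor's formula gives $|Ae_i(y)|\le b_ih^2/(1+|y|^2)$ for some constants $b_i$. Hence there are constants $B_m$, independent of $n$ and with $B_0=0$, such that
$$\|L_y\|^2\le\|K_y\|^2-\frac{h^{2-d}\,(2c_d-B_mh^{d/2})}{1+|y|^2}.$$
Choose $m=m_n\to\infty$ so slowly that $B_{m_n}h^{d/2}\le c_d$ for all $n$. Since $\|(I-sL)f\|\le\|Af\|$, formula (2.1) proves (3.2).

If $f\in H^2$, then $h^{-2}Af\to-\frac12\Delta f$ in $\mathbb L^2$. The contractions $I-\Phi_{m_n}$ tend strongly to zero, so $\|(I-sL)f\|=o(h^2)$. By (2.1),
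$$nh^dR_n(L,f)\le\|\kappa\|^2+o(nh^{d+4})=\|\kappa\|^2+o(1).$$
Part 1 will follow from this and part 2.

*Lower bound.* Let $L$ be any sequence as in part 2. The risk is at least the squared bias, and the integrated variance of $K$ is at most $\|\kappa\|^2/(nh^d)$. Thus, for every nonnegative $u\in\mathbb L^1\cap\mathbb L^2$,
$$\|u-Lu\|\le\|u-Ku\|+\|\kappa\|(nh^d)^{-1/2}\textstyle\int u .\tag{5.7}$$

Fix $\xi\in\mathbb R^d$ and a bounded, compactly supported $g\ge0$. Let $v(x)$ be $g(x)\cos(\xi\cdot x/h)$ or $g(x)\sin(\xi\cdot x/h)$. By Plancherel's theorem, $\|Kg-g\|\to0$ and $\|Kv-\widehat\kappa(\xi)v\|\to0$. Applying (5.7) to $g+v$ and to $g$ gives
$$\|v-Lv\|\le\{1-\widehat\kappa(\xi)\}\|v\|+o(1),$$
and hence $\|Lv\|\ge\widehat\kappa(\xi)\|v\|-o(1)$. Adding the squares for the cosine and the sine,
$$\liminf_n\big\|L(ge^{i\xi\cdot x/h})\big\|^2\ge\widehat\kappa(\xi)^2\|g\|^2 .$$

Plancherel's theorem in the variable $y$ gives
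$$h^d\int g(y)^2\|L_y\|^2dy=(2\pi)^{-d}\int\big\|L(ge^{i\xi\cdot x/h})\big\|^2d\xi .$$
By Fatou's lemma, the lower limit of this quantity is at least $\|\kappa\|^2\|g\|^2$. Letting $g^2$ increase to $f$, we get $\liminf h^d\|L\|_f^2\ge\|\kappa\|^2$. Finally, (2.1) gives
$$nh^dR_n(L,f)\ge h^d\|L\|_f^2-2h^d\|f\|^2,$$
which proves part 2. ∎

### Proof of Proposition 4.1

In (4.1), $k$ is proportional to the normal density with mean $(\alpha-\frac12)h^2$ and variance $h^2$. If $\alpha\ne\frac12$, it is not even, and both estimators are inadmissible by Section 4.

Let $\alpha=\frac12$. Then $K$ is symmetric, has unit marginal integrals and has Gram form. It is unbounded, so Theorem 3.3 does not apply directly. However, $\int k=e^{-h^2/8}<1$ and
$$S(x,y)=(xy)^{-1/2}\sigma(\log(y/x)),\qquad\sigma=t\sum_{j\ge1}s^{j-1}k^{*j}.$$
The function $\sigma$ is bounded and has a finite second moment. Thus $S$, $\|S_y\|$ and $\|K_y\|$ are locally bounded.

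If $K$ were dominated, Step 1 of the proof of Theorem 3.3 would give a nonzero $E$ satisfying (5.1) for all bounded, compactly supported densities. This and local boundedness are all that the derivation of (5.3) uses, so (5.3) remains valid.

Take $g_j(y)=G_j(\log y)$, where $G_j(u)=(1-|u|/j)_+$ and $j\ge2$. We have $Sg_j(e^u)=\mathbb EG_j(u+Z)$, where $Z$ is a geometric mixture of normal variables with a positive density and a finite second moment. Since $\|S_y\|^2=\|\sigma\|^2/y$,
$$r(g_j)^2\le2\|G_j'\|^2\Big\{\int u^2\sigma(u)^2du+\|\sigma\|^2\,\mathbb EZ^2\Big\}=O(1/j).$$

A step of length at most $1$ towards the origin reduces $G_j$ by at most a factor $2$. Such a step has probability bounded away from zero, so $g_j\le C\,Sg_j$. Now (5.3) gives $J(g_j)\le Cr(g_j)^2\to0$. By Fatou's lemma, $E=0$ a.e., a contradiction. ∎
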